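# A Sharp Message-Size Barrier for Anonymous Time-Invariant Distributed Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consensus-based algorithms for network utility maximization (NUM) converge over jointly connected time-varying networks when their step sizes diminish. With constant step sizes they are biased, and the standard corrections are tuned to the connectivity of the network. We show that this tuning cannot be removed from a broad class of algorithms. The class consists of the time-invariant, finite-memory algorithms in which users of the same kind follow the same rule and receive only weighted averages of $d$-dimensional messages. The rules must be differentiable at a rest state common to the networks considered, and are otherwise arbitrary. We study two test problems, one of them a proportionally fair NUM problem, in which the numbers of sources and uncongested links belong to $\{6,9,12,\dots\}$. We prove that the first-order error can tend to zero on all jointly connected networks for at most $d$ values of the ratio of these two numbers, and that the bound $d$ is attained. In particular, every linear method in the class fails to converge on some scalar quadratic problem over an undirected time-varying network with $3d+12$ users, whatever its constant parameters.**

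***Index Terms*—Constant step size, distributed optimization, gradient tracking, impossibility theorem, network utility maximization, time-varying network.**

## I. Introduction

In *network utility maximization* (NUM), sources with private concave utilities share links with private capacities and seek the rates of greatest total utility. Iiduka [1] treated sources and links alike as *users*. Each user averages its neighbors' estimates and then takes a projected proximal or subgradient step. The weights are doubly stochastic and may vary with time, provided that every $Q$ consecutive graphs are jointly connected. No user needs to know $Q$.

The guarantees in [1] depend on the step size. Diminishing step sizes give convergence to a solution. Constant step sizes give only an approximation, and in the experiments of [1] they lose to the method of Yu and Neely [2], which uses a fixed communication pattern. Constant parameters are nevertheless desirable, because they let a network keep responding when its data change.

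On a fixed undirected network, extra memory removes the bias [3], and the parameters can be chosen independently of the network [4], [5]. On time-varying networks, gradient tracking [6] and the methods analyzed in [7] are exact under conditions that tie their parameters to the connectivity. The optimal nonsmooth method of [8] also uses a connectivity bound. Dual gradient methods [9] need no bound on $Q$, but they require strong convexity at every user, which fails at an uncongested link. This raises the question that we study:

*Can more memory, more local computation, or longer messages make a constant-parameter algorithm exact on every network allowed in [1]?*

Earlier negative results address other questions. The lower bounds in [8], [10] count the communication rounds needed for a given connectivity. Minimal memory is studied in [11] for linear distributed methods and in [12] for resolvent splittings, and in both settings a little more memory removes the obstruction. The impossibility results of [13] concern anonymous broadcast networks without doubly stochastic weights. The instability of high-order consensus in growing networks [14] and the loss of linear speedup of push–pull on periodic networks [15] concern particular update rules. We know of no earlier result that excludes network-independent parameters for algorithms with arbitrary finite memory and arbitrary smooth local processing.

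We obtain three results for time-invariant, finite-memory algorithms that are anonymous, communicate through averages, and are differentiable at a common rest state (Assumption III.1). First, suppose that such an algorithm sends $d$ numbers per round and is exact near a fixed network for several source-to-link ratios. Then for all but $d$ of these ratios, its first-order error grows exponentially on some undirected, eventually periodic network (Theorem III.1, which requires a divisibility condition on the sizes). Second, a general-purpose algorithm in the class needs messages of length linear in the number of users, even when that number is known (Corollary III.1). Third, the count $d$ is exactly attained (Theorem III.2).

Section II introduces the networks and test problems. Section III states the results and compares their assumptions with existing algorithms. Section IV works out an example, Section V concludes, and Appendix A contains the proofs.

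### A. Notation and Definitions

The mean of the entries of $r\in\mathbb R^S$ is $\bar r$. For a square matrix $M$, let $P_\theta(M)$ be the spectral projection onto the generalized eigenspace of $\theta\in\mathbb C$. It is a polynomial in $M$, and it is zero if $\theta$ is not an eigenvalue. For any $X$ of the same size and all large $k$,

$$\operatorname{tr}(M^kX)=\sum_{\theta\ne0}q_\theta(k)\theta^k,\qquad q_\theta(0)=\operatorname{tr}(P_\theta(M)X),\tag{1}$$

where the $q_\theta$ are polynomials. If this sequence is bounded, then $q_\theta=0$ for $|\theta|>1$ and $q_\theta$ is constant for $|\theta|=1$. Its Cesàro limit is then $\operatorname{tr}(P_1(M)X)$.

## II. System Model and Problem Formulation

### A. Test Problems

Each of $S$ sources has a private parameter $r_s$. There are also $L$ *idle links*, whose constraints never bind. We call $(S,L)$ the *size* and $L/S$ the *ratio*. The total number of users is $V$.

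**Problem II.1** *Six sources have utilities $(1+r_s)\log(1+x_s)$, where $x_s\in[0,2]$. They share a route consisting of six bottleneck links of capacity $6$ and $L$ idle links of capacity $13$. Source $s$ must find its optimal rate, which for small $r$ is $x_s^\star(r)=2(1+r_s)/(1+\bar r)-1$.*

**Problem II.2** *Minimize $\sum_i f_i(x)$ over $x\in\mathbb R$, where $f_s(x)=(x-r_s)^2/2$ at each of $S$ sources and $f_l=0$ at each of $L$ idle links. Source $s$ must find $x_s^\star(r)=\bar r$.*

Problem II.2 is a basic test for any general-purpose method. Locally, and up to translation, it also lies within the formulation of [1], where a utility may depend on the whole rate vector: it is the case in which several sources care about the same rate and no constraint binds. In both problems,

$$x_s^\star(r)=\kappa_0+\kappa_1r_s+\kappa_2\bar r+O(\|r\|^2),\qquad \kappa_2\neq0,\tag{2}$$

with constants that do not depend on the size.

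### B. Communication Networks

At time $k$ the users average with a matrix $W(k)=(w_{ij}(k))$. The network model of [1] is the following.

**Assumption II.1** *There exist $Q\ge1$ and $\underline w>0$ such that each $W(k)$ is doubly stochastic, its diagonal entries and nonzero entries are at least $\underline w$, and the union of any $Q$ consecutive graphs is strongly connected.*

Our counterexamples use only special sequences, which we call *schedules*. In a schedule, $W(k)$ is symmetric and every edge joins a source to a link. The weights $w_{sl}(k)\ge0$ between sources and idle links sum to at most $1/2$ at each user. In Problem II.1, the $s$th bottleneck link communicates only with source $s$, with constant weight $1/4$. The diagonal entries complete each row sum to one. The *nominal weight* is

$$w^\circ:=\frac1{4(S+L)}.$$

## III. Limits of Distributed Optimization Algorithms

### A. Assumptions

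We consider algorithms of the form

$$v_i(k)=\sum_j w_{ij}(k)H_j(z_j(k))\in\mathbb R^d,\qquad z_i(k+1)=F_i(z_i(k),v_i(k)),\tag{3}$$

in which source $s$ outputs $x_s(k)=G_s(z_s(k))$. We call $d$ the *message dimension*.

**Assumption III.1**

(i) *The states $z_i$ have finite dimension, and the maps do not depend on $k$.*

(ii) *Links of the same kind have the same maps and initial state. The maps and initial state of source $s$ depend on $s$ only through $r_s$.*

(iii) *At $r=0$ the initial states are at rest: all messages equal a common $v^\circ$, $F_i(z_i(0),v^\circ)=z_i(0)$, and the outputs are optimal. The maps and initial states are differentiable there, jointly in their arguments and $r_s$.*

When an algorithm is applied to several sizes, it uses the same maps and initial states for all of them. It may be designed with full knowledge of that set of sizes.

There is no bound on the memory or on the number of gradient, proximal, or projection evaluations per round. Exact local minimization is allowed. On Problem II.2, started at zero, the class includes the constant-step algorithms of [1], the state-space forms of [3], [4], gradient tracking [6], and the linear family of [11].

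The *first-order error* is

$$e(k):=\max_s\big\|\nabla_r\big(x_s(k)-x_s^\star(r)\big)\big|_{r=0}\big\|.$$

It measures how a network at its optimum responds to a small change in the utilities. Any guarantee $|x_s(k)-x_s^\star(r)|\le\beta(k)\|r\|$ for small $r$, with $\beta(k)\to0$, implies $e(k)\to0$. Here $\beta$ may depend on the schedule. For a linear algorithm on Problem II.2, $e(k)\to0$ is equivalent to convergence to the solution for every $r$.

An algorithm is *locally exact* at a size if, for some $\eta>0$, we have $e(k)\to0$ on every eventually periodic schedule satisfying $|w_{sl}(k)-w^\circ|<\eta$ for all $s,l,k$. This asks only for tolerance of arbitrarily small fluctuations around one fixed network.

### B. Exactness Forces Instability

The proofs of the following results are in Appendix A.

**Theorem III.1** *Consider either test problem. Let $\mathcal J$ be a set of sizes with pairwise distinct ratios and with $S,L\in\{6,9,12,\dots\}$. Suppose that an algorithm satisfies Assumption III.1, has message dimension $d$, and is locally exact at every size in $\mathcal J$. Then at all but at most $d$ of these sizes there is an eventually periodic schedule on which*

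$$\limsup_{k\to\infty}e(k)^{1/k}>1.$$

*The schedule can be chosen to satisfy Assumption II.1 with $\underline w=w^\circ/2$ and some $Q$. Alternatively, it can be chosen with $Q=1$ and some $\underline w$.*

We say that an algorithm *solves* a size if $e(k)\to0$ on every eventually periodic schedule that satisfies Assumption II.1 with $\underline w=w^\circ/2$ and some $Q$.

**Corollary III.1** *Let an algorithm satisfy Assumption III.1 with message dimension $d$.*

(i) *If it solves Problem II.1 for all $6\le L\le\bar L$, then $d\ge\lfloor\bar L/3\rfloor-1$. Hence it cannot solve Problem II.1 for all $L\ge6$.*

(ii) *If $V$ is a multiple of three and the algorithm solves Problem II.2 for all $S,L\ge6$ with $S+L=V$, then $d\ge V/3-3$.*

By (ii), a linear algorithm in the class fails on some instance with $3d+12$ users. This holds even if it is tuned to the number of users, the smoothness constant, and $\underline w$.

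The mechanism is as follows. Exactness forces the algorithm to conserve a quantity, which we call *mass*, equal to $\sum_sr_s$. If the algorithm works for more than $d$ ratios, then a link in a converged group carries the group's estimate but no mass. The schedule can therefore borrow this link at no cost. It exposes the link to an outside source and returns it with extra mass of the same sign as the estimate. A mirror group receives the opposite mass, and repetition drives the two groups apart.

### C. Attainment of the Bound

**Theorem III.2** *For either test problem and any $d$ sizes, there is an algorithm satisfying Assumption III.1, with message dimension $d$, for which $e(k)\to0$ geometrically at each of these sizes and for every sequence satisfying Assumption II.1.*

The algorithm is a cascade of $d$ dynamic averaging filters [16]. It is tailored to the test problems and is not a general NUM solver.

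### D. Existing Algorithms and the Role of the Assumptions

Each of the following features takes an algorithm or a network outside Corollary III.1.

*A clock.* The diminishing step sizes of [1] violate Assumption III.1(i).

*Knowledge of the network.* The method of [4] converges on fixed undirected networks. Gradient tracking [6] converges for given $V$, $Q$, and $\underline w$ if its step size is small enough.

*Source labels.* In Problem II.1, source $s$ could overwrite the $s$th entry of a message with $r_s$, so that every user eventually learns $r$. This violates Assumption III.1(ii). Corollary III.1(i) therefore concerns protocols without per-source fields. General-purpose updates such as those of [1] are covered by part (ii).

*A rest state that records the ratio.* The users can average $(r_s,1)$ at sources and $(0,0)$ at links and then divide, as in ratio consensus [17] and Newton–Raphson consensus [18]. The rest state then contains $S/V$, so it differs between sizes.

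Model (3) also excludes rules that read the weights or individual neighbors' messages. For nonlinear algorithms, our results rule out error bounds proportional to $\|r\|$. They do not rule out eventual convergence after a large excursion.

## IV. An Explicit Example

For gradient tracking, instability can be checked by hand. The iteration is

$$x(k+1)=W(k)x(k)-\alpha y(k),\qquad y(k+1)=W(k)y(k)+\nabla f(x(k+1))-\nabla f(x(k)),$$

with $y(0)=\nabla f(x(0))$. Take two users with $f_1(x)=x^2/2$ and $f_2=0$, and let $0<\alpha\le1$. Then $y_1+y_2=x_1$. In the coordinates $(x_1,x_2,y_2)$, one round with all weights $1/2$ and $q$ rounds without communication have the respective matrices

$$C=\begin{pmatrix}\frac12-\alpha&\frac12&\alpha\\ \frac12&\frac12&-\alpha\\ \frac12&0&0\end{pmatrix},\qquad 
T=\begin{pmatrix}t&0&1-t\\0&1&-\alpha q\\0&0&1\end{pmatrix},$$

where $t=(1-\alpha)^q$. Hence

$$\operatorname{tr}(TC^2)=t\Big(\frac{1-\alpha}2+\alpha^2\Big)+(1-t)\frac{1-2\alpha}4+\frac{1+\alpha}2-\frac{\alpha q}4\le2-\frac{\alpha q}4.$$

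If $\alpha q>20$, the trace is below $-3$, so $TC^2$ has an eigenvalue outside the closed unit disk. The cause here is the drift of the isolated second user, which a modified algorithm could suppress. Theorem III.1 shows that no modification within Assumption III.1 removes every such instability while keeping the messages short.

## V. Conclusion

Within the class defined by Assumption III.1, messages of dimension $d$ give exactness under unknown connectivity for at most $d$ ratios of the sizes considered, and this number is attained. Finite memory and local computation do not increase it. Thus the bias of the constant-step algorithms in [1] has no general-purpose repair in this class that works on all of their networks. It remains open to determine the best rate for algorithms that use a clock and whose overshoot is bounded independently of the network.

## Appendix A
## Proofs of Theorems III.1 and III.2

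We adapt three classical tools: minimal realizations and universal inputs from systems theory [19], trace arguments for matrix semigroups [20], and coverings of anonymous networks [21]. The required forms are proved below.

### A. The Linear Model

Append $r_s$ to the state of source $s$. In Problem II.1, also merge each source with its bottleneck link. From now on, "link" means idle link.

Differentiate (3) at $r=0$. Since the rest messages coincide, the point of differentiation does not depend on the weights. The first variations, again denoted by $z_s\in Z_1$ and $z_l\in Z_0$, satisfy

$$z_s^+=U_1z_s+B_1\sum_lw_{sl}(C_0z_l-C_1z_s),\qquad z_l^+=U_0z_l-B_0\sum_sw_{sl}(C_0z_l-C_1z_s),$$

where $C_0$ and $C_1$ map into $\mathbb R^d$. The initial state $z^0(r)$ has $z_s=r_sb$ and $z_l=0$ for some $b\in Z_1$. By (2), the first variation of the error is $\kappa_2(cz_s-\bar r)$ for some linear functional $c$ on $Z_1$.

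Let $Z=Z_1\oplus Z_0$, with coordinate projections $\Pi_1$ and $\Pi_0$. Extend $c$ by zero on $Z_0$, and put

$$U=U_1\oplus U_0,\qquad K(\xi,\zeta)=\big(B_1(C_0\zeta-C_1\xi),\,-B_0(C_0\zeta-C_1\xi)\big).$$

Then $\operatorname{rank}K\le d$. One round acts on $Z_1^S\times Z_0^L$ by

$$M(w)=\mathbf U+\sum_{s,l}w_{sl}K^{sl}.\tag{4}$$

Here $\mathbf U$ applies $U$ at every user, and $K^{sl}$ applies $K$ to $(z_s,z_l)$ and is zero at the other users. This model makes sense for every $(S,L)$.

Let $\mathcal A$ be the unital algebra generated by $U$, $K$, and $\Pi_1$. The subspaces $\mathcal Ab$ and $\{y\in\mathcal Ab:c\mathcal Ay=0\}$ are invariant under these generators. Replacing $Z$ by their quotient preserves (4), the outputs, and the rank bound. We may therefore assume that

$$\mathcal Ab=Z,\qquad c\mathcal Ay=0\ \Rightarrow\ y=0.\tag{5}$$

A *word* $\omega$ is a finite sequence of real arrays $(w_{sl})$, and $M_\omega$ is the corresponding product of the matrices (4). Given a nonempty open box of arrays, a *box word* has all its letters in the box. Since $M$ is affine, every $M_\omega$ is an affine combination of matrices of box words of the same length. The model is *exact on the box* if $cz_s(k)\to\bar r$ for all $s$ and $r$ and all eventually periodic sequences in the box.

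Let $\Sigma z=(\sum_sz_s,\sum_lz_l)\in Z$. For $x\in Z$, let $[x]$ be the *uniform* state with $\Pi_1x$ at every source and $\Pi_0x$ at every link. Permutations of users are always understood to preserve their kind. Define the size-independent subspaces

$$\mathcal D=\operatorname{span}\{U^kKy:k\ge0,\ y\in Z\},\qquad \mathcal R=\mathcal D+\operatorname{span}\{U^kb:k\ge0\}.$$

### B. Three Lemmas

**Lemma A.1** *Suppose that $S,L\ge2$ and that the model is exact on a box. Let $\mathbf R$ be the span of all states $M_\omega z^0(r)$.*

(i) *We have $\mathbf R=\Sigma^{-1}(\mathcal R)$. There is a unique functional $\mu$ on $\mathcal R$ with $\mu(U^kb)=1$ for all $k$ and $\mu(\mathcal D)=0$. The functional $\lambda=\mu\Sigma/S$ on $\mathbf R$ is invariant under every $M(w)$.*

(ii) *Every element of*
$$\mathbf N=\{z\in\mathbf R: c(M_\omega z)_s=\lambda(z)\text{ for all }s,\omega\}$$
*is a uniform state $[x]$ with $KU^kx=0$ and $cU^kx=cx$ for all $k$.*

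(iii) *Let $O_\omega z$ list the errors $c(M_{\omega'}z)_s-\lambda(z)$ over all $s$ and all prefixes $\omega'$ of $\omega$. For each large $\ell$, every word of length $\ell$ outside the zero set of some nonzero polynomial satisfies*
$$\operatorname{dist}(M_\omega z,\mathbf N)\le C_\omega\|O_\omega z\|\qquad(z\in\mathbf R)\tag{6}$$
*for some constant $C_\omega$.*

(iv) *There is a box word $\omega$ such that $M_\omega^k\to0$ on $\mathbf R/\mathbf N$.*

(v) *There is a polynomial $\chi$ with $\chi(1)=1$ such that $\chi(U)$ lies in the two-sided ideal $\mathcal I$ of $\mathcal A$ generated by $K$.*

*Proof:* (i) The space $\mathbf R$ is invariant under $\mathbf U$, every $K^{sl}$, and permutations. Fix $s\ne s'$ and $l\ne l'$. Let $\iota(y)$ be the state equal to $y$ at $(s,l)$, to $-y$ at $(s',l')$, and to zero elsewhere. If $\pi$ transposes $s$ and $s'$, then

$$\mathbf U\iota=\iota U,\qquad (K^{sl}+K^{s'l'})\iota=\iota K,\qquad \tfrac12(I-\pi)\iota=\iota\Pi_1.\tag{7}$$

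Since $\iota(b)$ is an initial state, (5) gives $\iota(Z)\subset\mathbf R$. As the pairs vary, these states span $\ker\Sigma$. Hence $\ker\Sigma\subset\mathbf R$.

We have $\Sigma M(w)z\in U\Sigma z+KZ$, so $\Sigma\mathbf R\subset\mathcal R$. Conversely, $\Sigma\mathbf R$ is $U$-invariant and contains $b$ and every $Ky=\Sigma K^{sl}\iota(y)$. Thus $\mathbf R=\Sigma^{-1}(\mathcal R)$.

Fix $w$ in the box and define $\lambda(z)=\lim_kc(M(w)^kz)_s$. This limit equals $\bar r$ at $z=M_\omega z^0(r)$ for box words, and hence for all words by affine combination. So $\lambda$ is defined on $\mathbf R$ and is invariant under rounds and permutations. It vanishes on $\iota(Z)$, because transposing both pairs negates $\iota(y)$. Therefore $S\lambda=\mu\Sigma$ for a functional $\mu$ on $\mathcal R$. The identities $\lambda\mathbf U=\lambda$ and $\lambda K^{sl}=0$ give the stated values of $\mu$, and these values determine it.

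(ii) The subspace $\mathbf N$ is also invariant under $\mathbf U$, every $K^{sl}$, and permutations. If $\iota(y)\in\mathbf N$, then $\iota(\mathcal Ay)\subset\mathbf N$ by (7). Since $\lambda$ vanishes on these states, $c\mathcal Ay=0$, and so $y=0$.

Let $z\in\mathbf N$ and let $\pi$ be any transposition. Then $z-\pi z\in\mathbf N$ has the form $\iota(y)$, so it is zero. Thus $z=[x]$ for some $x$. The state $K^{sl}z\in\mathbf N$ is likewise uniform, and it vanishes at $s'$ and $l'$. Hence $Kx=0$. Applying this to $\mathbf U^kz$ gives $KU^kx=0$. The definition of $\mathbf N$ gives $cU^kx=\lambda(z)=cx$.

(iii) Choose a word for which $O_\omega$ has the largest rank among all words. Extending a word cannot lower this rank. For every large $\ell$, some minor of that order is therefore a nonzero polynomial in the word of length $\ell$. Where the minor does not vanish, no extension of $\omega$ can shrink $\ker O_\omega$. Thus $O_\omega z=0$ implies $M_\omega z\in\mathbf N$, which gives (6).

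(iv) Take a box word $\omega$ satisfying (6). If $z$ is reached by a box word, then exactness gives $O_\omega M_\omega^kz\to0$. Such states span $\mathbf R$, so (6) proves the claim.

(v) Let $\ell$ be the length of the word in (iv). Let $\chi_0$ be the characteristic polynomial of $M_\omega$ on $\mathbf R/\mathbf N$, scaled so that $\chi_0(1)=1$. Define $\iota^*z=\frac12(z_s-z_{s'},z_l-z_{l'})$. This map annihilates uniform states, so (ii) gives $\iota^*\chi_0(M_\omega)\iota=0$.

By (4), every user-to-user block of $\chi_0(M_\omega)-\chi_0(\mathbf U^\ell)$ lies in $\mathcal I$. Since $\iota^*\chi_0(\mathbf U^\ell)\iota=\chi_0(U^\ell)$, we may take $\chi(t)=\chi_0(t^\ell)$. □

The functional $\mu$ is the mass, and it does not depend on the size. Define the $U$-invariant space of *synchronized states*

$$\mathcal E=\{x\in Z:(U-I)^{\dim Z}x=0,\ KU^kx=0\text{ and }cU^kx=cx\text{ for all }k\ge0\}.$$

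**Lemma A.2** *Let $\chi$ be as in Lemma A.1(v).*

(i) *We have $\dim(\mathcal E\cap\ker(U-I))\le d$.*

(ii) *There is $Y\in\mathcal A$ with $Y=\Pi_0Y\Pi_0$ such that $Yx-\Pi_1\chi(U)^2x\in\mathcal D$ for all $x\in\mathcal E$.*

*Proof:* The projections $\Pi_a$ commute with $U$. Splitting each monomial of $\chi(U)\in\mathcal I$ at its rightmost or its leftmost factor $K$ gives finite sums

$$\chi(U)=\sum_{a,k}X_{ak}K\Pi_aU^k=\sum_{a,k}U^k\Pi_aKX'_{ak},\tag{8}$$

where $a\in\{0,1\}$ and $X_{ak},X'_{ak}\in\mathcal A$. For $x\in\mathcal E$ we also have $K\Pi_0U^kx=-K\Pi_1U^kx$.

(i) If $x\in\mathcal E$ and $Ux=x$, then
$$x=\chi(U)x=\sum_k(X_{1k}-X_{0k})K\Pi_1x.$$
Thus $x$ lies in the range of a fixed operator of rank at most $d$.

(ii) Put

$$Y_1=-\sum_kX_{1k}K\Pi_0U^k,\qquad Y_0=-\sum_kU^k\Pi_0KX'_{1k}.$$

The first expansion in (8) gives $Y_1x=\chi(U)\Pi_1x$ for $x\in\mathcal E$. The second gives
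$$\Pi_1\chi(U)y-Y_0y=\sum_kU^kKX'_{1k}y\in\mathcal D\qquad(y\in Z).$$
Take $Y=Y_0Y_1$. □

**Lemma A.3** *Let $\mathcal G$ be a multiplicative monoid of $\nu\times\nu$ matrices, all of spectral radius at most one. Let $\mathcal G'$ be the monoid generated by $\mathcal G$ and the projections $P_1(M)$ for $M\in\mathcal G$. Then every convex combination of elements of $\mathcal G'$ has spectral radius at most one.*

*Proof:* Traces on $\mathcal G$ have absolute value at most $\nu$. By (1), if $|\operatorname{tr}(M^kX)|\le\nu$ for all $k$, then $|\operatorname{tr}(P_1(M)X)|\le\nu$. Induction on the number of projection factors, using cyclicity of the trace, extends the bound to $\mathcal G'$. The convex hull of $\mathcal G'$ obeys the same bound and is closed under multiplication. The powers of each of its elements therefore have bounded traces. Apply (1) with $X=I$. □

### C. Proof of Theorem III.1

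Write the size indexed by $j\in\mathcal J$ as $(3p_j,3n_j)$, so that $p_j,n_j\ge2$. We may assume $\eta\le w^\circ/2$ in the definition of local exactness.

*Step 1: Equilibration of one third of a network.* Given weights $w'$ on a network of size $(p_j,n_j)$, take three copies of each user. Join every copy of $s$ to every copy of $l$ with weight $w'_{sl}/3$. States that agree across the copies evolve exactly as in the small network. The small network is therefore exact on the box $|w'_{sl}-3w^\circ|<3\eta$.

For this small network, let $\omega_j$ be the word from Lemma A.1(iv), and set

$$\Gamma_j=P_1(\mathbf U)P_1(M_{\omega_j}),\qquad D_j=p_j\Pi_1+n_j\Pi_0,\qquad \mathcal X_j=\{x\in\mathcal E:D_jx\in\mathcal R\}.$$

Note that $\Sigma[x]=D_jx$. We claim that

$$\Gamma_j[x]=[x]\qquad(x\in\mathcal E),\tag{9}$$

$$\Sigma z\in\mathcal R\ \Rightarrow\ \Gamma_jz=[x]\text{ for some }x\in\mathcal X_j\text{ with }p_j\,cx=\mu(\Sigma z).\tag{10}$$

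Every round acts on $[\mathcal E]$ as $U$, whose only eigenvalue there is one. This proves (9).

For (10), Lemma A.1(i) and (iv) give $P_1(M_{\omega_j})z\in\mathbf N$. The projection $P_1(\mathbf U)$ preserves $\mathbf N$, so Lemma A.1(ii) gives $\Gamma_jz=[x]$ with $x\in\mathcal E$. Since $[x]\in\mathbf R$, we have $x\in\mathcal X_j$. The functional $\lambda$ is invariant under both $\mathbf U$ and $M_{\omega_j}$, and hence under their projections at one. Thus $cx=\lambda(z)$, which proves (10).

In particular,

$$\mu(D_jx)=p_j\,cx\qquad(x\in\mathcal X_j).\tag{11}$$

*Step 2: At most $d$ exceptional sizes.* Let $\mathcal X=\sum_{j\in\mathcal J}\mathcal X_j$. Each $\mathcal X_j$ is $U$-invariant. Taking $\Sigma z=b$ in (10) shows that $c$ does not vanish on $\mathcal X$.

The operator $N=U-I$ is nilpotent on $\mathcal X$, and Lemma A.2(i) gives $\dim(\mathcal X/N\mathcal X)\le d$. We can therefore choose $\mathcal J_0\subset\mathcal J$ with $|\mathcal J_0|\le d$ and $\mathcal X=\sum_{i\in\mathcal J_0}\mathcal X_i+N\mathcal X$. Iterating this identity and using nilpotency yields

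$$\mathcal X=\sum_{i\in\mathcal J_0}\mathcal X_i.\tag{12}$$

Fix $j\notin\mathcal J_0$. We construct an unstable schedule at size $(3p_j,3n_j)$.

*Step 3: Synchronized links have no mass.* By (11), the formula

$$\mu(y+D_jx):=\mu(y)+p_j\,cx\qquad(y\in\mathcal R,\ x\in\mathcal X)$$

consistently extends $\mu$ to $\mathcal R'=\mathcal R+D_j\mathcal X$. If $\Sigma z=y+D_jx$, apply (10) to $z-[x]$ and (9) to $[x]$. This gives

$$\Sigma z\in\mathcal R'\ \Rightarrow\ \Gamma_jz=[\tilde x]\text{ for some }\tilde x\in\mathcal X\text{ with }p_j\,c\tilde x=\mu(\Sigma z).\tag{13}$$

Let $x\in\mathcal X_i$ with $i\in\mathcal J_0$. Both $D_ix$ and $D_jx$ lie in $\mathcal R'$, with masses $p_i\,cx$ and $p_j\,cx$. Since $n_i/p_i\ne n_j/p_j$, we can solve for the two components of $x$:

$$\Pi_0x,\ \Pi_1x\in\mathcal R',\qquad \mu(\Pi_0x)=0,\qquad \mu(\Pi_1x)=cx.\tag{14}$$

By (12), this holds for every $x\in\mathcal X$. Moreover, $\chi(U)^2x\in\mathcal X$ and $c\chi(U)^2x=cx$. Lemma A.2(ii) therefore gives

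$$Yx\in\mathcal R',\qquad\mu(Yx)=cx\qquad(x\in\mathcal X).\tag{15}$$

*Step 4: Amplification.* Divide the full network into three groups $G,G',G''$, each of size $(p_j,n_j)$, and identify $G'$ with $G$. Choose two sources $s_0,s_0'$ in $G''$ and a link $l_0$ in $G$, with counterpart $l_0'$ in $G'$.

Let $\mathbf H$ consist of the states equal to $z$ on $G$, to $-z$ on $G'$, to $\xi$ at $s_0$, to $-\xi$ at $s_0'$, and to zero elsewhere. We denote such a state by $(z,\xi)$. The following operations preserve $\mathbf H$:

1. Run $\omega_j$ separately on $G$ and on $G'$, with no other edges.
2. Run one round with no edges.
3. Run one round with only the edges $s_0l_0$ and $s_0'l_0'$, each of weight $1/4$.
4. Transpose $s_0$ and $s_0'$, or transpose $l_0$ and $l_0'$.

Let $\mathcal G$ be the monoid that they generate on $\mathbf H$. On the pair of users $(s_0,l_0)$, operations 2–4 act as $U$, $U+K/4$, and $\pm(\Pi_1-\Pi_0)$. Products of these operators span $\mathcal A$ and include $-I$. Hence, for some $\varepsilon>0$, the operator $\varepsilon Y$ is a convex combination of such products.

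Let $\Phi$ be the same convex combination of the corresponding elements of $\mathcal G$. It acts as $\varepsilon Y$ on $(s_0,l_0)$. On the other users of $G$ it acts as a convex combination $\varphi(U)$ of powers of $U$.

Apply $\Phi$ to $([x],0)$ with $x\in\mathcal X$, and put $x'=\varphi(U)x$. Then $x'\in\mathcal X$ and $cx'=cx$. The pair $(s_0,l_0)$ moves from $\Pi_0x$ to $\varepsilon Yx\in Z_0$. The result is therefore $(z,0)$, where the sum over $G$ is

$$\Sigma z=D_jx'-\Pi_0x'+\varepsilon Yx.$$

By (14) and (15), this vector lies in $\mathcal R'$ and has mass $(p_j+\varepsilon)\,cx$.

Next apply the spectral projections at one of operation 1 and of operation 2, in that order. Together they act on $(z,0)$ as $\Gamma_j$ on the first component. By (13), the result is $([\Psi x],0)$, where $\Psi:\mathcal X\to\mathcal X$ is linear and

$$c\Psi x=(1+\varepsilon/p_j)\,cx.$$

Since $c\ne0$ on $\mathcal X$, the map $\Psi$ has the eigenvalue $1+\varepsilon/p_j$. We have thus found a convex combination of elements of $\mathcal G'$ with spectral radius greater than one. By Lemma A.3, some $g\in\mathcal G$ has spectral radius greater than one.

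*Step 5: Construction of the schedule.* Moving the transpositions to the left writes $g$ as the restriction of $\pi M$, where $\pi^2=I$ and $M$ is the matrix of a word. Hence $g^2$ is the restriction of a word matrix $M_\tau=(\pi M\pi)M$. The letters of $\tau$ are relabelings of those in operations 1–3. Their nonzero weights exceed $w^\circ/2$ and sum to at most $3/8$ at each user.

Now use Lemma A.1 for the full network. We have $\mathbf H\subset\ker\Sigma\subset\mathbf R$. Also $\mathbf H\cap\mathbf N=\{0\}$, because a uniform state with zero sum is zero. Thus $M_\tau$ has an eigenvalue $\theta$ with $|\theta|>1$ on $\mathbf R/\mathbf N$. All traces and spectral radii below refer to this quotient.

Consider words $\sigma$ whose length is a fixed large multiple of the length of $\tau$. The polynomial $\sigma\mapsto\operatorname{tr}(P_\theta(M_\tau)M_\sigma)$ is not identically zero, as one sees by taking $\sigma$ to be a repetition of $\tau$. Choose a box word $\sigma$ at which it is nonzero and which satisfies (6). By (1), $\operatorname{tr}(M_\tau^hM_\sigma)$ is unbounded in $h$. Hence $T=M_\tau^hM_\sigma$ has spectral radius greater than one for some $h$.

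States reached by box words span $\mathbf R$. One of them, say $z=M_{\sigma_0}z^0(r)$, therefore satisfies

$$\limsup_{k\to\infty}\operatorname{dist}(T^kz,\mathbf N)^{1/k}>1.$$

Run $\sigma_0$ once, and then repeat the word consisting of $\sigma$ followed by $h$ copies of $\tau$. By (6),
$$\operatorname{dist}(T^{k+1}z,\mathbf N)\le C\|O_\sigma T^kz\|$$
for a constant $C$. The entries of $O_\sigma T^kz$ are errors $cz_s-\bar r$ at times $O(k)$. Consequently $\limsup_ke(k)^{1/k}>1$.

This schedule is eventually periodic, and its nonzero weights are at least $w^\circ/2$. Its graph is connected at every letter of $\sigma_0$ and $\sigma$. It therefore satisfies Assumption II.1 with $\underline w=w^\circ/2$.

To obtain $Q=1$ instead, replace the zero weights in $\tau$ by a small positive number. By continuity, $T$ still has spectral radius greater than one. The word $\sigma$ is unchanged, so the same argument applies. □

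*Proof of Corollary III.1:* An algorithm that solves a size is locally exact there and has no unstable schedule with $\underline w=w^\circ/2$. By Theorem III.1, it solves at most $d$ sizes with distinct ratios and $S,L\in\{6,9,\dots\}$. There are $\lfloor\bar L/3\rfloor-1$ such sizes in (i) and $V/3-3$ in (ii), whenever these numbers are positive. □

### D. Proof of Theorem III.2

Let $t_1,\dots,t_d$ be the values of $S/V$ at the given sizes. Define $a_1,\dots,a_d$ by

$$\sum_{h=1}^da_ht^h=1-\prod_{j=1}^d(1-t/t_j).$$

Each user stores and transmits a vector $y_i=(y_i^1,\dots,y_i^d)$. Every link starts at zero and sets $y_l(k+1)=v_l(k)$. Source $s$ starts with $y_s^h(0)=r_s$ for all $h$ and computes

$$y_s^1(k+1)=v_s^1(k),\qquad y_s^h(k+1)=v_s^h(k)+y_s^{h-1}(k+1)-y_s^{h-1}(k)\quad(h\ge2).$$

Its output is $\kappa_0+\kappa_1r_s+\kappa_2\sum_ha_hy_s^h(k)$. Assumption III.1 holds with rest state zero. Double stochasticity gives

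$$\sum_iy_i^1(k)=S\bar r,\qquad\sum_iy_i^h(k)=\sum_sy_s^{h-1}(k)\quad(h\ge2).\tag{16}$$

Under Assumption II.1, there are $C>0$ and $\rho<1$ such that every entry of $W(k)\cdots W(k')$ is within $C\rho^{k-k'}$ of $1/V$ [22, Proposition 1]. Put $t=S/V$. It follows that $y_i^1(k)\to t\bar r$ geometrically.

Suppose that $y_i^{h-1}(k)\to t^{h-1}\bar r$ geometrically. Then $y^h$ follows the averaging recursion with a geometrically decaying input, so its deviation from its mean decays geometrically. By (16), its mean tends geometrically to $t^h\bar r$. Induction gives $y_i^h(k)\to t^h\bar r$ geometrically for every $h$.

Finally, $\sum_ha_ht^h=1$ at each of the given sizes. Comparison with (2) shows that $e(k)\to0$ geometrically. □
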